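# Bounding Offsetting Disparity Components via a Sharp Overlap Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential decomposition splits a disparity between two groups into components that add up, by shifting mediator distributions one after another. Adding up does not prevent the components from being large and of opposite signs. This study asks how large the sum of their absolute values can be when the outcome regression is bounded and the probability of group membership, given covariates and mediators, lies in $[\delta,1-\delta]$. For the two decompositions of Ou, He, Benkeser and Nabi, the sum is bounded uniformly in the number of mediators. For sequential decompositions over repeatedly measured variables that feed back on one another, it is not.

With $N$ components, the worst case is $N^{\alpha+o(1)}$, where $\alpha\in(0,1)$ solves
$$\operatorname{artanh}\alpha+\sqrt{\alpha}\,\arctan(1/\sqrt{\alpha})=\operatorname{artanh}(1-2\delta).$$
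The upper bound holds for any number of measurements. The lower bound uses $N$ binary variables observed over $O(\log N)$ waves, and this order of waves is necessary. Averaging over the order of the shifts restores a bound that does not depend on $N$.

## 1 Introduction

Racial disparities in healthcare spending arise through many channels, and decompositions are used to decide which channels matter most. Ou et al. [1] study four ordered mediators in the Medical Expenditure Panel Survey (MEPS). Their *reference-zero* components shift one mediator's conditional distribution from that of the disadvantaged group to that of the advantaged group. Because these components do not add up, the authors also report *sequential* components, which accumulate the shifts, and compare pathways by magnitude.

The two versions can disagree. For non-Hispanic White versus Hispanic adults in 2009, the estimated health-behavior ratio is 1.031 in the first and 0.923 in the second. Ou et al. also suggest that distinct behaviors may cancel, acknowledge feedback between health and income, and propose finer mediators and repeated measures as next steps. In such a study, one additive share per variable would be obtained by shifting all measurements of one variable, then all measurements of the next. How much cancellation can this produce? Does the overlap condition used for inference keep it under control?

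The dependence of sequential decompositions on the order of the shifts is well known in economics [2] and in mediation analysis [3, 4, 5], and averaging over orders is an established response [3, 6]. Other work treats estimation with repeated mediators [7, 8] and disagreements in sign and rank between kinds of path-specific effects [9]. Bounds in reinforcement learning [10, 11] control, in different language, the *signed* sum of reference-zero components, which cannot detect cancellation. D'Amour et al. [12] show that overlap bounds the divergence between two groups in any dimension. A decomposition, however, passes through synthetic populations that need not resemble either group. For the absolute sum of $N$ sequential components in an arbitrary order, we know of no earlier bound better than linear, and of no earlier proof that the sum can diverge under overlap.

We make three contributions. First, we show that both decompositions in [1] have bounded absolute sum, as does the order-averaged decomposition. Second, and this is the main result, we find the exact growth exponent for general sequential decompositions. It is positive for every $\delta<1/2$. Third, we show that this exponent governs both the variable-by-variable decomposition of a short panel and almost every order of shifting individual mediators.

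Section 2 gives the setting, Section 3 the results, and Section 4 numerical values. Sections 5 and 6 discuss implications and conclude. The supplementary materials credit the techniques used and contain all proofs.

## 2 Data structure and overlap

Let $X$ denote covariates, $R\in\{0,1\}$ group membership, $M_1,\dots,M_K$ ordered and possibly multivariate mediators, and $Y$ the outcome. Write $\overline M_k=(M_1,\dots,M_k)$ and $g_k=P(R=1\mid \overline M_k,X)$. Fix $\delta\in(0,1/2)$. We assume throughout that
$$\delta\le g_K\le 1-\delta,\qquad 0\le \mathbb E[Y\mid \overline M_K,R,X]\le 1. \tag{1}$$
By iterated expectations, every $g_k$ then lies in $[\delta,1-\delta]$. Any bounded outcome regression can be rescaled to satisfy (1). Put
$$\Theta=\tfrac12\log\frac{1-\delta}{\delta}=\operatorname{artanh}(1-2\delta),\qquad b=e^{4\Theta}.$$
The letter $C$ denotes constants that depend only on $\delta$.

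For $A\subseteq[K]=\{1,\dots,K\}$, the *hybrid population* $Q_A$ draws the mediators in $A$ as in group 1 and the others as in group 0:
$$dQ_A=dP(x)\prod_{k=1}^K dP\big(m_k\mid \overline m_{k-1},R=\mathbb I(k\in A),x\big).$$
Fix $r_0\in\{0,1\}$, let $\mu=\mathbb E[Y\mid\overline M_K,R=r_0,X]$, and set $\gamma(A)=\int\mu\,dQ_A$. This is the generalized mediation functional of [4].

Ou et al. take $r_0=0$ for reference-zero components and $r_0=1$ for sequential components. Our upper bounds hold for either choice, and in our examples the choices coincide. All statements concern the observed distribution and require no causal assumptions.

## 3 Gross attribution: definition, bounds, and sharpness

### 3.1 Definition and interpretation

Partition $[K]$ into *domains* $B_1,\dots,B_N$, listed in the order in which they are shifted. A domain need not consist of consecutive mediators. Let $A_i=B_1\cup\dots\cup B_i$ and $A_0=\emptyset$.

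**Definition 3.1.** The *reference-zero* and *sequential* components of domain $i$ are
$$\rho_i=\gamma(B_i)-\gamma(\emptyset),\qquad \rho_i^*=\gamma(A_i)-\gamma(A_{i-1}).$$
The *order-averaged* (Shapley) component $\bar\rho_i$ is the average of that domain's sequential component over the $N!$ orders of shifting. The *gross attribution* is
$$G=\sum_{i=1}^N|\rho_i^*|.$$

The sequential components sum to the net mediated disparity $\gamma([K])-\gamma(\emptyset)$, which lies in $[-1,1]$. A large $G$ therefore consists almost entirely of components that cancel. The sequential decomposition of [1] has $N=K$ and $B_i=\{K+1-i\}$.

Only the order of the *shifts* varies in this paper. The order of the mediators, which defines their conditional distributions, stays fixed.

**Definition 3.2.** A *panel* consists of $N$ variables measured in each of $T$ waves. Its $K=NT$ mediators are ordered by wave, and by variable within a wave. Domain $B_i$ contains the $T$ measurements of variable $i$.

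A panel represents feedback without cycles, since each variable may depend on the earlier values of all the others.

### 3.2 Decompositions that remain bounded

**Theorem 3.3.** *Assume (1).*

1. *If individual mediators are shifted in the order $K,\dots,1$ or $1,\dots,K$, then $G\le (1-2\delta)/\{4\delta(1-\delta)\}$.*
2. *For any domains, $\sum_i|\rho_i|\le C$.*
3. *For any domains, the average of $G$ over the $N!$ orders is at most $C$. In particular, $\sum_i|\bar\rho_i|\le C$.*

The proof is in Appendix S2.2. Refining the mediators is thus harmless for both decompositions of [1]. By part 2, $G$ is within a constant of $\sum_i|\rho_i^*-\rho_i|$, so it also measures the total disagreement between the two kinds of component.

Part 1 also covers a panel without feedback, in which variable $i$ depends in each group only on $X$ and the history of variables $1,\dots,i$. In that case, whole trajectories can be treated as $N$ ordered mediators.

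### 3.3 The overlap exponent

For $0<a<1$, define
$$\Psi(a)=\operatorname{artanh}a+\sqrt a\,\arctan(1/\sqrt a)=\operatorname{artanh}a+\int_0^1\frac{a}{a+v^2}\,dv.$$
This function increases from $0$ to $\infty$, with $\Psi'\ge1$. Let $\alpha=\alpha(\delta)$ be the unique solution of $\Psi(\alpha)=\Theta$.

**Theorem 3.4.** *Assume (1). For every $K$ and every list of $N\ge2$ domains,*
$$G\le C\,N^{\alpha}(\log N)^3.$$
*In a panel with $T$ waves, we also have $G\le C\,b^{T}(\log N)^2$.*

**Theorem 3.5.** *For every $a\in(0,\alpha)$ there are constants $c,c'>0$, depending only on $a$ and $\delta$, with the following property. For every $N\ge3$, some panel satisfying (1) has $T\le c'\log N$ waves, no covariates, binary mediators, a binary outcome, and*
$$G\ge c\,N^{a}.$$
*If a discrete covariate is allowed, one can have $G\ge cN^a-C$ while every $\rho_i$ is zero. Alternatively, one can have the same bound while every $\bar\rho_i$ and the total disparity are zero.*

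The proofs are in Appendices S2.4 and S2.5. Together, the theorems give
$$\sup G=N^{\alpha+o(1)},$$
where the supremum is over all $K$, all lists of $N$ domains, and all distributions satisfying (1). The second bound of Theorem 3.4 shows that polynomial growth requires at least a constant multiple of $\log N$ waves.

The exponent measures how well hybrid populations can be told apart.

**Proposition 3.6.** *Assume (1). For any sets $S_1,\dots,S_n\subseteq[K]$ and any $a\in(\alpha,1)$,*
$$\mathbb E\Big[\max_{i\le n}\frac{dQ_{S_i}}{dP}\Big]\le \frac{\Psi(a)}{\Psi(a)-\Theta}\;n^{a}.$$

The proof is in Appendix S2.3. Divided by $n$, the left side is the best probability of guessing which of $n$ equally likely hybrids produced a single record.

In the examples of Theorem 3.5, each intermediate hybrid puts extra weight on its own set of rare histories. The domain shifted next matters on exactly those histories. Its component is therefore evaluated in a population unusually sensitive to it.

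**Corollary 3.7.**

1. *The supremum of the $n$th largest $|\rho_i^*|$, over all lists of at least $n$ domains and all distributions satisfying (1), is $n^{\alpha-1+o(1)}$.*
2. *Fix $a\in(0,\alpha)$. As $K\to\infty$, for all but a vanishing fraction of the $K!$ orders of shifting individual mediators, some distribution satisfying (1) has $G\ge K^a$.*

The proof is in Appendix S2.5. By comparison, Theorem 3.3 bounds the $n$th largest absolute component in either decomposition of [1] by $C/n$.

## 4 Numerical illustration

Table 1 gives solutions of $\Psi(\alpha)=\Theta$.

**Table 1.** The overlap exponent, to two decimals.

| $\delta$ | 0.40 | 0.25 | 0.10 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| $\alpha(\delta)$ | 0.02 | 0.12 | 0.42 | 0.64 | 0.91 |

Expanding $\Psi$ at its endpoints gives $\alpha\sim4(1-2\delta)^2/\pi^2$ as $\delta\uparrow1/2$, and $1-\alpha\sim2e^{\pi/2}\delta$ as $\delta\downarrow0$. Probabilities confined to $[0.01,0.99]$ thus permit growth close to the trivial bound $G\le N$.

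For scale, the published White–Hispanic sequential ratios for 2009 are 1.196, 1.299, 0.923 and 1.248 [1]. On the log scale their net sum is 0.58 and their gross attribution is 0.74. Cancellation is modest there, and the order used is one of those covered by Theorem 3.3.

## 5 Discussion

Overlap between two groups keeps reference-zero components under control however the mediators are divided or grouped. It does not do the same for sequential components. For almost every fixed order, some distribution produces polynomial growth. Yet for every fixed distribution, a randomly chosen order has bounded expected gross attribution. When additive shares are wanted for many variables with feedback, this gives a quantitative reason to average over orders, beyond the usual argument from symmetry.

The study has three limitations. *First,* the bounds determine the exponent but not the lower-order factors. *Second,* the extremal distributions are constructed against the chosen order. They show what overlap alone guarantees, rather than what is typical, and they do not call the four-mediator findings of [1] into question. *Third,* the results concern population quantities. Boundedness of the order-averaged components does not by itself make them easy to estimate.

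## 6 Conclusion

Under overlap $\delta$, the absolute components of a sequential decomposition into $N$ domains can sum to $N^{\alpha(\delta)+o(1)}$, and no more. Finer mediators alone do not cause this growth, and neither do repeated measurements of a fixed number of variables. Together, and with feedback, they can. Reference-zero and order-averaged components remain bounded throughout.

---

# Supplementary materials

## S1 Connections to earlier techniques

The proofs are self-contained apart from elementary martingale theory, but several ideas are borrowed.

- Writing mediator density ratios through the $g_k$ follows [1, 4]. The variance bound in Theorem 3.3(1) is the chi-square bound of [12]. The averaging argument in part 3 is Owen's [13].
- Lemma S1 contains discrete versions of the energy and reverse Hölder inequalities for BMO martingales [14].
- Replacing a maximum of densities by an $\ell_q$ norm is Arimoto's device [15]. Controlling it with a specially constructed supermartingale is Burkholder's method [16].
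- The cancellation argument combines the exponential supermartingale of Bercu and Touati [17] with Young's point-removal argument, as used in rough path theory [18]. Lyons and Yang [19] apply rough paths to general orthogonal series.
- The lower bound is a noisy binary search in the spirit of Horstein [20]. Related search trees underlie divergent rearrangements of Haar series [21] and the gap between sensitivity and alternation of Boolean functions [22].

## S2 Proofs

### S2.1 Preliminary claims

Let $\mathcal F_k=\sigma(X,\overline M_k)$ and $z_k=2g_k-1=\tanh\theta_k$. Then $z_k$ is a $P$-martingale and $|\theta_k|\le\Theta$. Expectations under $P$ and $Q_A$ are written $\mathbb E$ and $\mathbb E_A$.

By Bayes' rule, the conditional laws of $M_k$ in groups 1 and 0 have densities $g_k/g_{k-1}$ and $(1-g_k)/(1-g_{k-1})$ with respect to the pooled conditional law. Hence the density of $Q_A$ with respect to $P$ on $\mathcal F_k$ is
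$$W_k^A=\frac{\cosh\theta_0}{\cosh\theta_k}\exp\Big\{\sum_{j\le k}s_j^A(\theta_j-\theta_{j-1})\Big\},\qquad s_j^A=2\,\mathbb I(j\in A)-1. \tag{S1}$$
Define
$$\ell_k=e^{2(\theta_k-\theta_{k-1})},\qquad \xi_k=\ell_k-1,\qquad \Lambda_k=\prod_{j\le k}\ell_j,\qquad v_k=\xi_k^2+\mathbb E_\emptyset[\xi_k^2\mid\mathcal F_{k-1}].$$
Then $dQ_A/dQ_\emptyset=\prod_{k\in A}\ell_k$, and the $\xi_k$ are $Q_\emptyset$-martingale differences. Every product of consecutive $\ell_k$ lies in $[1/b,b]$.

For $z=\tanh\theta$ and $f\in C^2$, differentiation gives
$$\frac{d^2}{dz^2}\,\frac{f(\theta)}{\cosh\theta}=\cosh^3\!\theta\,\{f''(\theta)-f(\theta)\}. \tag{S2}$$

**Lemma S1.** *Let $\kappa=e^{-6\Theta}/2$. For every $A$ and every integer $j\ge0$,*
$$Q_\emptyset\Big(\sum_kv_k>6b^4j\Big)\le2^{-j},\qquad \mathbb E_\emptyset\prod_{k\in A}\ell_k^{1+\kappa}\le2,\qquad \mathbb E_A\sum_k\xi_k^2\le C.$$

*Proof.* We have $\xi_k^2\le b^2(\Lambda_k-\Lambda_{k-1})^2$, and $\Lambda$ is a $Q_\emptyset$-martingale bounded by $b$. Thus $\mathbb E_\emptyset[\sum_{k>\tau}v_k\mid\mathcal F_\tau]\le2b^4$ for every stopping time $\tau$. Also $v_k\le2b^4$. Stop when the partial sum first exceeds a level $y\ge0$. By Markov's inequality, the total then exceeds $y+6b^4$ with conditional probability at most $1/2$. Iterating proves the first claim.

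The process $(W_k^A)^{1+\kappa}(W_k^\emptyset)^{-\kappa}$ has the form (S1), with coefficients $s\in\{-1,1+2\kappa\}$ in place of the signs. Let $V_0(\theta)=2e^{3\Theta}-e^{3\theta}$, which lies in $[e^{3\Theta},2e^{3\Theta}]$. For $f(\theta)=e^{s\theta}V_0(\theta)$,
$$e^{-s\theta}(f''-f)=-(9+6s)e^{3\theta}+(s^2-1)V_0.$$
This is negative for $s=-1$. For $s=1+2\kappa$ it is at most $-15e^{-3\Theta}+16\kappa e^{3\Theta}<0$. By (S2) and Jensen's inequality, the process multiplied by $V_0(\theta_k)$ is a $P$-supermartingale. This proves the second claim.

The third follows from the first two by Hölder's inequality. ∎

### S2.2 Boundedness claims

*Proof of Theorem 3.3.* **Part 1.** For the order $K,\dots,1$, we have $\gamma(\{k+1,\dots,K\})=\mathbb E_{[K]}[\mu/\Lambda_k]$, and $1/\Lambda_k$ is a $Q_{[K]}$-martingale. For suitable signs $\epsilon_k$, orthogonality of its increments gives
$$G=\mathbb E_{[K]}\Big[(\mu-\tfrac12)\sum_k\epsilon_k(\Lambda_k^{-1}-\Lambda_{k-1}^{-1})\Big]\le\tfrac12\big\{\mathbb E_{[K]}(\Lambda_K^{-1}-1)^2\big\}^{1/2}.$$
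Given $X$, the variable $1/\Lambda_K$ has mean 1 and lies in an interval $[y,by]$. Its conditional variance is therefore at most $(by-1)(1-y)\le(b-1)^2/(4b)$. This gives the stated constant. Exchanging the groups handles the other order.

**Part 2.** We prove more generally that, for every $A$,
$$\sum_i|\gamma(A\triangle B_i)-\gamma(A)|\le C. \tag{S3}$$
Put $\tilde\ell_k=1/\ell_k$ for $k\in A$ and $\tilde\ell_k=\ell_k$ otherwise. The $\tilde\ell_k-1$ are $Q_A$-martingale differences, and $\Pi_i=\prod_{k\in B_i}\tilde\ell_k$ equals $dQ_{A\triangle B_i}/dQ_A$. With $\varphi(x)=x-1-\log x\ge0$,
$$\Pi_i-1-\sum_{k\in B_i}(\tilde\ell_k-1)=\varphi(\Pi_i)-\sum_{k\in B_i}\varphi(\tilde\ell_k).$$
The left side has mean zero, so the two nonnegative terms on the right have equal means. For any signs $\epsilon_i$, it follows that
$$\mathbb E_A\Big|\sum_i\epsilon_i(\Pi_i-1)\Big|\le\Big\{\mathbb E_A\sum_k(\tilde\ell_k-1)^2\Big\}^{1/2}+2\,\mathbb E_A\sum_k\varphi(\tilde\ell_k).$$
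Both $(\tilde\ell_k-1)^2$ and $\varphi(\tilde\ell_k)$ are at most $C\xi_k^2$. Lemma S1 and $0\le\mu\le1$ now give (S3). Part 2 is the case $A=\emptyset$.

**Part 3.** Order the domains by independent uniform marks on $[0,1]$. Let $A(t)$ be the union of those with mark below $t$. The quantity $|\gamma(A(t)\triangle B_i)-\gamma(A(t))|$ does not depend on the mark of $B_i$. Conditioning on that mark shows that the average of $G$ equals
$$\int_0^1\mathbb E_{\rm marks}\sum_i|\gamma(A(t)\triangle B_i)-\gamma(A(t))|\,dt,$$
which is at most $C$ by (S3). ∎

### S2.3 Separation claim

Fix $a\in(0,1)$ and put $q=1/a$. For $u\in[-1,1]$, define
$$\mathcal L_uU=U''+2uU'+(q-1)(1-u^2)U.$$

**Lemma S2.** *On $[-\Psi(a),\Psi(a)]$ there is an even $C^2$ function $V$ with $V(0)=1$, $V(\pm\Psi(a))=0$, $V''<0$, and*
$$\max_{|u|\le1}\mathcal L_uV=0.$$
*The maximum is attained by a continuous function $u^*$ with $u^*V'\ge0$.*

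*Proof.* Let
$$H(y)=\max_{|u|\le1}\{(q-1)(1-u^2)-2uy\}=\begin{cases}q-1+y^2/(q-1),&|y|\le q-1,\\ 2|y|,&|y|\ge q-1.\end{cases}$$
Splitting the integral at $q-1$ gives
$$\int_0^\infty\frac{dy}{y^2+H(y)}=\int_0^1\frac{dv}{1+qv^2}+\frac12\log\frac{q+1}{q-1}=\Psi(a).$$
Hence the solution of $h'=h^2+H(h)$ with $h(0)=0$ is odd and increasing, and it blows up exactly at $\pm\Psi(a)$.

Set $V(\theta)=\exp(-\int_0^\theta h)$. Then $V'=-hV$ and $V''=-H(h)V<0$, so $\max_u\mathcal L_uV=0$. The maximizer $u^*$ is $-h/(q-1)$ clipped to $[-1,1]$, and it has the sign of $V'$.

Near $\Psi(a)$ we have $V''=2V'$, so $V=c_1-c_2e^{2\theta}$ with $c_2>0$. Thus $V$ extends to the endpoint with $V''<0$. It vanishes there because $h\to\infty$. The other endpoint is symmetric. ∎

We next record how the norm of $W_k=(W_k^{S_1},\dots,W_k^{S_n})$ changes in one step. For a $C^2$ function $U$ and $z=\tanh\theta$, let
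$$J_u(x)=\Big(\frac{1+u}2e^{qx}+\frac{1-u}2e^{-qx}\Big)^{1/q},\qquad F_{\vartheta,u}(z)=\frac{\cosh\vartheta}{\cosh\theta}\,J_u(\theta-\vartheta)\,U(\theta).$$
Then $F_{\vartheta,u}(\tanh\vartheta)=U(\vartheta)$. By (S1),
$$\|W_k\|_q\,U(\theta_k)=\|W_{k-1}\|_q\,F_{\theta_{k-1},u}(z_k),\qquad u=\frac{\sum_is_k^{S_i}(W_{k-1}^{S_i})^q}{\|W_{k-1}\|_q^q}. \tag{S4}$$

The function $\tilde u=J_u'/J_u$ lies in $[-1,1]$ and satisfies $\tilde u(0)=u$ and $\tilde u'=q(1-\tilde u^2)$. Therefore $J_u''=\{1+(q-1)(1-\tilde u^2)\}J_u$, and (S2) gives
$$F_{\vartheta,u}''(z)=\cosh\vartheta\,\cosh^3\!\theta\;J_u(\theta-\vartheta)\;\mathcal L_{\tilde u(\theta-\vartheta)}U(\theta). \tag{S5}$$

*Proof of Proposition 3.6.* Since $a>\alpha$, we have $\Psi(a)>\Theta$. Take $U=V$. By (S5) and Lemma S2, each $F_{\vartheta,u}$ is concave on its whole domain. By (S4) and Jensen's inequality, $\|W_k\|_qV(\theta_k)$ is a $P$-supermartingale. It starts at a value no larger than $n^a$.

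Concavity of $V$ gives $V(\theta_K)\ge1-\Theta/\Psi(a)$. Since $\max_iW_K^{S_i}\le\|W_K\|_q$, the claim follows. ∎

### S2.4 Upper bound claims

*Proof of Theorem 3.4.* Work under $Q_\emptyset$. Put $L_i=\prod_{k\in A_i}\ell_k$ and $L^*=\max_{0\le i\le N}L_i\ge1$. It suffices to prove
$$G\le C(\log N)^2\,\mathbb E_\emptyset L^*. \tag{S6}$$
Indeed, $\mathbb E_\emptyset L^*=\mathbb E\max_iW_K^{A_i}$. Apply Proposition 3.6 with $n=N+1$ and $a=\alpha+(1-\alpha)/(1+\log n)$. Since $\Psi(a)-\Theta\ge a-\alpha$, this gives $\mathbb E_\emptyset L^*\le CN^\alpha\log N$. In a panel, $A_i$ consists of $T$ runs of consecutive mediators, so $L^*\le b^T$.

To prove (S6), choose signs with $\epsilon_i\rho_i^*=|\rho_i^*|$. Then $G\le\mathbb E_\emptyset|S|$, where
$$S=\sum_{i=1}^N\epsilon_i(L_i-L_{i-1}).$$
We show that $|S|\le C(\log N)^2L^*$ outside a negligible event. Let $\lambda=\lceil C_0\log N\rceil$, where $C_0$ is large and depends only on $\delta$.

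**Step 1: a concentration bound.** Let $Z$ be a bounded martingale starting at zero, with increments $d_k$. Put $w(Z)=\sum_k(d_k^2+\mathbb E_\emptyset[d_k^2\mid\mathcal F_{k-1}])$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that, for each real $\beta$,
$$\exp\Big\{\beta Z(m)-\frac{\beta^2}2\sum_{k\le m}\big(d_k^2+\mathbb E_\emptyset[d_k^2\mid\mathcal F_{k-1}]\big)\Big\}$$
is a supermartingale. Apply the maximal inequality for $\beta=\pm2^j$, with integers $|j|\le\lambda$. Outside an event of probability at most $(4\lambda+2)e^{-\lambda}$, all these $\beta$ satisfy
$$\max_m|Z(m)|\le\lambda/|\beta|+|\beta|\,w(Z)/2.$$
Choosing $|\beta|\in[y^{-1/2},2y^{-1/2}]$ gives, simultaneously for all $y\in[4^{-\lambda},4^\lambda]$,
$$w(Z)\le\lambda y\quad\Longrightarrow\quad\max_m|Z(m)|\le2\lambda\sqrt y. \tag{S7}$$

**Step 2: sums over intervals of domains.** Put $x_i(m)=\sum_{k\in B_i,\,k\le m}\xi_k$. For $0\le s\le t\le N$, define the processes
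$$D_{st}=\sum_{s<i\le t}x_i,\qquad \tilde D_{st}=\sum_{s<i\le t}\epsilon_ix_i,\qquad I_{st}=\sum_{s<i<j\le t}x_i\,\epsilon_jx_j,$$
and the additive weights
$$\omega_{st}=\lambda\sum_{s<i\le t}\Big(\frac1N+\sum_{k\in B_i}v_k\Big).$$
All three processes are martingales in $m$. For $I_{st}$, this is because only one $x_i$ moves at a time. Its increment at $k\in B_i$, with $s<i\le t$, is
$$\xi_k\{\epsilon_iD_{s,i-1}(k-1)+\tilde D_{it}(k-1)\}. \tag{S8}$$

Let $\mathcal E$ be the event that $\sum_kv_k\le6b^4\lambda$ and that (S7) holds for all these martingales. By Lemma S1 and a union bound,
$$Q_\emptyset(\mathcal E^c)\le CN^22^{-\lambda}.$$
On $\mathcal E$, we have $\lambda/N\le\omega_{st}\le7b^4\lambda^2$ for $s<t$. For large $C_0$, both $\omega_{st}/\lambda^2$ and $16\omega_{st}^2/\lambda^2$ are therefore admissible values of $y$.

Since $w(D_{st})=w(\tilde D_{st})\le\omega_{st}/\lambda$, (S7) bounds these two processes by $2\sqrt{\omega_{st}}$ at all times. The term in braces in (S8) is then at most $4\sqrt{\omega_{st}}$ in absolute value. Hence $w(I_{st})\le16\omega_{st}^2/\lambda$, and (S7) applies again. From now on we evaluate all processes at $m=K$. On $\mathcal E$,
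$$|D_{st}|,\ |\tilde D_{st}|\le2\sqrt{\omega_{st}},\qquad|I_{st}|\le8\,\omega_{st}. \tag{S9}$$

**Step 3: intervals of small weight.** Work on $\mathcal E$. Because $|\log\ell_k-\xi_k|\le C\xi_k^2$, we have $|\log(L_t/L_s)-D_{st}|\le C\omega_{st}$. Whenever $\omega_{st}\le1$, it follows from (S9) that
$$|L_t-L_s|\le CL^*\sqrt{\omega_{st}},\qquad|L_t-L_s-L_sD_{st}|\le CL^*\omega_{st}. \tag{S10}$$

Set $\Xi_{st}=L_s(\tilde D_{st}+I_{st})$. For $s<r<t$, the identity $I_{st}=I_{sr}+I_{rt}+D_{sr}\tilde D_{rt}$ yields
$$\Xi_{sr}+\Xi_{rt}-\Xi_{st}=(L_r-L_s-L_sD_{sr})\tilde D_{rt}+(L_r-L_s)I_{rt}.$$
By (S9) and (S10), this is at most $CL^*\omega_{st}^{3/2}$ in absolute value when $\omega_{st}\le1$.

Fix such an interval, and start from its partition into single domains. In any partition with $j$ interior points, some point has two adjacent pieces of total weight at most $2/j$. Removing that point changes the sum of $\Xi$ over the pieces by at most $CL^*(2/j)^{3/2}$. Remove all interior points in this way. Since $\sum_jj^{-3/2}<\infty$ and $|\Xi_{st}|\le10L^*$,
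$$\Big|\sum_{s<i\le t}\Xi_{i-1,i}\Big|\le CL^*.$$
By (S10), $\Xi_{i-1,i}$ differs from $\epsilon_i(L_i-L_{i-1})$ by at most $CL^*\omega_{i-1,i}$. The interval therefore contributes at most $CL^*$ to $|S|$.

**Step 4: combining intervals.** Start from single domains and merge adjacent intervals whenever their combined weight is at most 1. When this stops, every adjacent pair has weight above 1, so at most $2\omega_{0N}+1\le C\lambda^2$ intervals remain. Each is covered by Step 3 or is a single domain, which contributes at most $L^*$. Thus $|S|\le C\lambda^2L^*$ on $\mathcal E$.

On $\mathcal E^c$, use $|S|\le2\sum_{i=0}^NL_i$. Hölder's inequality and Lemma S1 give
$$\mathbb E_\emptyset[|S|;\mathcal E^c]\le4(N+1)\,(CN^22^{-\lambda})^{\kappa/(1+\kappa)}\le C$$
for large $C_0$. This proves (S6). ∎

### S2.5 Sharpness claims

*Proof of Theorem 3.5.* Fix $a<\alpha$ and $q=1/a$, so that $\Psi(a)<\Theta$.

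**Step 1: a step that increases the norm.** Choose $\nu\in(\Psi(a)/\Theta,1)$ and put $\Theta'=\Psi(a)/\nu<\Theta$. On $[-\Theta',\Theta']$, set $U(\theta)=V(\nu\theta)$ and $\bar u(\theta)=u^*(\nu\theta)$.

The terms $2u^*V'$ and $(q-1)(1-u^{*2})V$ are nonnegative and sum to $-V''$. Hence, for some $c_0>0$,
$$\mathcal L_{\bar u(\theta)}U(\theta)\ge\nu(1-\nu)\,|V''(\nu\theta)|\ge c_0.$$
By (S5) and uniform continuity, there is $\varepsilon\in(0,1)$ such that $F''_{\vartheta,u}(z)\ge c_0/2$ whenever $|z-\tanh\vartheta|\le\varepsilon$ and $|u-\bar u(\vartheta)|\le\varepsilon$.

Choose $\Delta\in(0,\varepsilon]$ such that $\tanh(\Theta')/\Delta$ is an integer, and put $\eta=c_0\Delta^2/4$. Suppose that $z=\tanh\vartheta\in\Delta\mathbb Z$, $|\vartheta|<\Theta'$, and $|u-\bar u(\vartheta)|\le\varepsilon$. Since $U\le1$,
$$\tfrac12\{F_{\vartheta,u}(z+\Delta)+F_{\vartheta,u}(z-\Delta)\}\ge U(\vartheta)+\eta\ge(1+\eta)\,U(\vartheta). \tag{S11}$$
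None of these constants depends on $N$.

**Step 2: the search.** Let
$$n=\lfloor(N-1)/2\rfloor,\qquad T_0=\lceil\log(2n)/\log(1+\eta)\rceil,\qquad T=T_0+1.$$
Under the pooled law $P$, let all mediators be independent fair signs. We build a martingale $z$ starting at 0. In each wave at most one variable, chosen from the earlier waves, is *active*. In waves $1,\dots,T_0$, the martingale moves by $\Delta$ times the active variable's value.

Let $W(m)=(W_1(m),\dots,W_n(m))$ be the vector given by (S1) after $m$ waves for the sets $S_i=A_{2i-1}$. Write $\theta(m)$ for the corresponding value of $\theta$. Let $\tau$ be the first $m\ge0$ at which
$$|\theta(m)|=\Theta'\qquad\text{or}\qquad\max_iW_i(m)^q>\varepsilon\|W(m)\|_q^q,$$
with $\tau=\infty$ if this does not occur by wave $T_0$. No variable is active in waves $\tau+1,\dots,T_0$.

In a wave $m\le\tau\wedge T_0$, activate a variable $2j+1$ with $j\in\{0,\dots,n\}$. Its sign in (S4) is $+1$ for $i>j$ and $-1$ for $i\le j$. As $j$ increases, the value of $u$ in (S4) therefore falls from $1$ to $-1$ in steps of at most $2\varepsilon$. Choose the first $j$ for which $u$ is within $\varepsilon$ of $\bar u(\theta(m-1))$.

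Put $\Phi_m=\|W(m)\|_qU(\theta(m))$. By (S4) and (S11), $(1+\eta)^{-(m\wedge\tau)}\Phi_{m\wedge\tau}$ is a submartingale starting at $n^a$. At time $\tau$, either $\Phi_\tau=0$ or $\Phi_\tau\le\varepsilon^{-a}\max_iW_i(T_0)$. Moreover, $\mathbb E\Phi_{T_0}\le\sum_i\mathbb EW_i(T_0)=n$. Consequently,
$$n^a\le\varepsilon^{-a}\,\mathbb E\max_iW_i(T_0)+(1+\eta)^{-T_0}n.$$
The last term is at most $1/2$, so
$$\mathbb E\max_iW_i(T_0)\ge\tfrac12(\varepsilon n)^a. \tag{S12}$$

**Step 3: the outcome.** Let $\hat\imath$ be the first index maximizing $W_i(T_0)$. In wave $T$, activate variable $2\hat\imath$ and call its value $M$. Move $z$ by $\Delta_0M$, where $\Delta_0=\tanh\Theta-\tanh\Theta'>0$. Set
$$Y=(1+M)/2,\qquad P(R=1\mid\overline M_K)=(1+z_K)/2.$$
Since $z$ is a martingale, $g_k=(1+z_k)/2$ for every $k$. Thus (1) holds, and the $W_i(m)$ are the actual hybrid densities.

Variable $2i$ is inactive in the first $T_0$ waves. On those waves, $Q_{A_{2i}}$ and $Q_{A_{2i-1}}$ therefore have the same density $W_i(T_0)$. Given those waves, shifting variable $2i$ leaves the mean of $Y$ unchanged unless $\hat\imath=i$. In that case, with $z=\tanh\theta(T_0)$, it raises the mean by
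$$\frac12\cdot\frac{1+z+\Delta_0}{1+z}-\frac12\cdot\frac{1-z-\Delta_0}{1-z}=\frac{\Delta_0}{1-z^2}\ge\Delta_0.$$
By (S12),
$$G\ge\sum_{i=1}^n\rho_{2i}^*\ge\Delta_0\sum_{i=1}^n\mathbb E[W_i(T_0)\,\mathbb I(\hat\imath=i)]\ge\tfrac12\Delta_0(\varepsilon n)^a.$$
This proves the first claim.

**Step 4: making other components vanish.** Let $(y_1,\dots,y_N)$ be either the reference-zero or the order-averaged components of this distribution. By Theorem 3.3, $\sum_i|y_i|\le C$.

Make the distribution one stratum of $X$, with relative weight 1. For each $i$ with $y_i\ne0$, add a stratum of relative weight $|y_i|/(1-2\delta)$. In it the mediators are again independent fair signs. For one mediator $M$ in $B_i$, set
$$z_K=(1-2\delta)M,\qquad Y=\{1-\operatorname{sign}(y_i)M\}/2.$$
Within this stratum, shifting $B_i$ always changes the mean by $-\operatorname{sign}(y_i)(1-2\delta)$, and shifting any other domain does nothing.

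The chosen components therefore cancel. The total relative weight is at most $C$, and before normalization the added strata change $G$ by at most $\sum_i|y_i|$. Hence $G\ge cN^a-C$, after decreasing $c$. The outcome regression does not depend on $R$, so the order-averaged components sum to the total disparity. If they vanish, so does the total. ∎

*Proof of Corollary 3.7.* **Part 1.** Select any $n$ domains and merge each run of unselected domains. The result has at most $2n+1$ domains and the same selected components. By Theorem 3.4, the $n$ largest absolute components sum to at most $Cn^\alpha(\log n)^3$ for $n\ge2$. This gives the upper bound.

For the lower bound, fix $\zeta>0$ and $a\in(\alpha/(1+\zeta),\alpha)$. Apply Theorem 3.5 with $N=\lceil n^{1+\zeta}\rceil$. For large $n$, the $n$ largest components account for at most $G/2$. The $n$th largest is therefore at least
$$G/(2N)\ge cN^{a-1}/2\ge n^{\alpha-1-\zeta}$$
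for large $n$. Since $\zeta$ is arbitrary, the claim follows.

**Part 2.** Take $a'\in(a,\alpha)$ and $N=\lfloor K/(\log K)^3\rfloor$. Theorem 3.5 supplies a panel with $T\le c'\log N$ waves and $G\ge cN^{a'}$.

Cut the mediator order into $T$ consecutive bands, and cut a uniformly random shifting order into $N$ consecutive bands, each as equally as possible. A given pair of bands shares no mediator with probability at most
$$\exp\{-\lfloor K/T\rfloor\lfloor K/N\rfloor/K\}\le\exp\{-c''(\log K)^2\}$$
for some $c''>0$ and all large $K$. A union bound shows that, with probability tending to one, every pair shares a mediator.

Place one panel measurement in each intersection, and let all remaining mediators be independent noise. Treating the bands of the shifting order as domains reproduces the panel's components. Splitting the bands into individual mediators cannot decrease $G$, by the triangle inequality. Hence $G\ge cN^{a'}\ge K^a$ for large $K$. ∎

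## Supplementary references

13. Owen, G. (1972). Multilinear extensions of games. *Management Science* 18.
14. Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Springer.
15. Arimoto, S. (1973). On the converse to the coding theorem for discrete memoryless channels. *IEEE Transactions on Information Theory* 19.
16. Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* 12.
17. Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* 18.
18. Gubinelli, M. (2004). Controlling rough paths. *Journal of Functional Analysis* 216.
19. Lyons, T. and Yang, D. (2013). The partial sum process of orthogonal expansions as geometric rough process with Fourier series as an example. *Journal of Functional Analysis* 265.
20. Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory* 9.
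21. Olevskii, A. M. (1975). *Fourier Series with Respect to General Orthogonal Systems*. Springer.
22. Dinesh, K. and Sarma, J. (2019). Alternation, sparsity and sensitivity: bounds and exponential gaps. *Theoretical Computer Science* 771.
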